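# THE PRICE OF INEXACT LINE SEARCHES IN QUASI-NEWTON METHODS WITHOUT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

Quasi-Newton methods without projections minimize a convex quadratic function in finitely many iterations with inexact line searches, and so they can save function evaluations. We show that no deterministic choice of their free parameter guarantees this saving in a stable way. Stability is measured by the first-order sensitivity of the final matrix to relative errors in the gradient differences, on runs with $n$ nondegenerate iterations. Let the eigenvalues of the Hessian lie in $[\mu,\kappa\mu]$. If the $n$ Goldstein line searches may use at most $2n-N$ evaluations, where $n$ and $0\le N<n$ are fixed, then the least worst-case sensitivity has the exact order $\kappa^N$ as $\kappa\to\infty$. For descent methods with unit steps after the first iteration it is $1+\kappa+\dots+\kappa^{n-2}$ up to a factor $2n$, for every $\kappa>1$. Finite errors of about the inverse square root of the sensitivity can make a positive definite update impossible on a related quadratic function.

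## 1. INTRODUCTION

Lukšan [6] has put the methods of Davidon [3] into the form

$$
(1.1)\qquad
\begin{cases}
x^+=x-\rho Hg\\
u^+=\beta u-\alpha v\\
H^+=H+\dfrac1\beta\left(vv^T-\varphi\,u^+(u^+)^T\right)
\end{cases}
$$

where $g$ is the gradient of the objective function $F$, $d=x^+-x$, $y=g^+-g$, $v=d-Hy$, $\alpha=u^Ty$ and $\beta=v^Ty\ne0$. Initially $u=Hg$. On a strictly convex quadratic function of $n$ variables, the parameter $\varphi$ can be chosen so that $H$ stays positive definite. The inverse Hessian is then obtained after $n$ independent steps, whatever their lengths.

The classical variable metric methods achieve this with exact line searches, which cost two evaluations of a quadratic function each. The class (1.1) saves an evaluation whenever the first trial steplength is accepted. It is natural to ask how much a good choice of $\varphi$ can save when the gradients are slightly wrong, as they are in the finite difference versions tested in [6].

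It is classical that nearly dependent steps harm secant approximations [9]. Conn, Gould and Toint [2] assume uniformly independent steps in their analysis of the rank-one update. Gay and Schnabel [4] restart their projected update when independence is lost. Oren and Luenberger [8] pointed out that bad scaling makes the classical methods sensitive to line search errors. Ansari-Önnestam and Forsgren [1] have recently shown that, in exact arithmetic, curvature information on two vectors suffices for termination with arbitrary steplengths. We know of no earlier lower bound on the sensitivity which covers all choices of the parameter.

In this paper we prove such bounds and give methods which match them. Section 3 shows that the sensitivity is, up to a factor $2n$, the square of a number which measures the dependence of the steps. Section 4 determines the optimal value of this number for methods without line searches. Section 5 treats the line search of [6] with arbitrary trial steplengths. Section 6 deals with finite errors, and Section 7 contains a small example for the optimally conditioned method.

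## 2. ANALYSIS OF THE METHODS ON A QUADRATIC FUNCTION

Let $n\ge2$, $0<\mu<L$ and $\kappa=L/\mu$. Let $\mathcal Q$ be the set of quadratic functions whose Hessian $G$ has its eigenvalues in $[\mu,L]$. We take $x_0=0$ and $H_0=\gamma I$. Other initial data reduce to these by an affine change of variables. We use the norms

$$\|x\|=(x^TGx)^{1/2},\qquad \|y\|_*=(y^TG^{-1}y)^{1/2}.$$

A *method* is any deterministic rule which chooses

- the number $\gamma>0$,
- in each iteration, finitely many positive trial steplengths, the last of which is $\rho_k$,
- a value $\varphi_k$ for which $H_{k+1}$ is positive definite.

Each trial costs one evaluation of $F$ and its gradient. The rule may use $\mu$, $L$ and everything observed so far. No continuity is assumed.

Let $\hat x_k$, $\hat g_k$, $p_k$ be the points, gradients and directions of the conjugate gradient method [5] started at $x_0$. Thus $p_0=-\hat g_0$ and

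$$
(2.1)\qquad \hat x_{k+1}=\hat x_k+\frac{p_k}{\pi_k},\qquad p_{k+1}=-\hat g_{k+1}+\frac{r_{k+1}}{r_k}p_k,
$$

where $r_k=\hat g_k^T\hat g_k$ and $\pi_k=\|p_k\|^2/r_k$. The vectors $\hat g_k$ are orthogonal, the vectors $p_k$ are conjugate, and the first $k$ vectors of either kind span the same space $\mathcal K_k$. We have $\hat g_n=p_n=0$. Since $p_k$ minimizes $\|\cdot\|$ on $-\hat g_k+\mathcal K_k$, we also have $\mu\le\pi_k\le L$.

We put $s_k=\hat x_k-x_k$. A run of a method is *regular* if $r_k\ne0$ and $\beta_k\ne0$ for $0\le k<n$.

The first lemma is an explicit form of Davidon's termination theorem. The decomposition (2.3) appears also in [1, Lemma 4.1].

**Lemma 2.1.** Let $r_0,\dots,r_{n-1}$ and $\beta_0,\dots,\beta_{k-1}$ be nonzero, where $k<n$. Then $s_k\in\mathcal K_k$, the vector $u_k$ is a nonzero multiple of $p_k$, and for some $h_k>0$

$$
(2.2)\qquad H_k=\sum_{j<k}\frac{p_jp_j^T}{\pi_jr_j}+h_k\frac{p_kp_k^T}{r_k}+\gamma\sum_{k<j<n}\frac{\hat g_j\hat g_j^T}{r_j},
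$$

$$
(2.3)\qquad d_k=\rho_k(s_k+h_kp_k).
$$

Moreover $\beta_k=0$ if and only if $1/\pi_k=h_k+\gamma r_{k+1}/r_k$. If $\beta_k\neq0$ and $k<n-1$, then every positive value of $h_{k+1}$ is obtained for some $\varphi_k$. In a regular run $H_n=G^{-1}$.

**Proof.** For $k=0$ we have $s_0=0$, $u_0=-\gamma p_0$ and (2.2) with $h_0=\gamma$. Suppose that the assertions on $s_k$, $u_k$ and $H_k$ hold. Then $H_kGx=x$ for $x\in\mathcal K_k$, and $H_k\hat g_k=-h_kp_k$. Since $g_k=\hat g_k-Gs_k$, we obtain (2.3) and

$$
(2.4)\qquad s_{k+1}=s_k+p_k/\pi_k-d_k\in\mathcal K_{k+1}.
$$

From $Gp_k=\pi_k(\hat g_{k+1}-\hat g_k)$ we get

$$
(2.5)\qquad
\begin{cases}
v_k=\rho_kh_k\big((1-\pi_kh_k)p_k-\gamma\pi_k\hat g_{k+1}\big)\\
\beta_k=\rho_k^2h_k^2\pi_k\big((1-\pi_kh_k)r_k-\gamma\pi_kr_{k+1}\big)
\end{cases}
$$

which gives the condition for $\beta_k=0$. If $u_k=cp_k$, then $u_{k+1}=-c\gamma(\rho_kh_k\pi_k)^2r_k\,p_{k+1}$.

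Let $\beta_k\neq 0$, and let $\tilde H$ be the right side of (2.2) for the index $k+1$ without its middle term. The ranges of $\tilde H-H_k$ and $H_{k+1}-H_k$ lie in the span of $p_k$ and $p_{k+1}$. Both $\tilde H$ and $H_{k+1}$ map $y_k$ to $d_k$. Since $p_k^Ty_k\ne0$ and $p_{k+1}^Ty_k=0$, the symmetric matrix $H_{k+1}-\tilde H$ is a multiple of $p_{k+1}p_{k+1}^T$.

For $k=n-1$ this gives $H_n=G^{-1}$. Otherwise it gives (2.2) for the index $k+1$, where $h_{k+1}$ is a nonconstant affine function of $\varphi_k$. This matrix is positive definite if and only if $h_{k+1}>0$. $\square$

Thus a choice of $\varphi_{k-1}$ is the same as a choice of $h_k>0$. We shall use the notation

$$
\sigma_k=\frac{\|s_k\|^2}{r_k},\qquad t_k=\frac{\|s_k\|^2}{\|h_kp_k\|^2}=\frac{\sigma_k}{\pi_kh_k^2}.
$$

The number $\sigma_k$ is determined by $g_0$ and the pairs $(d_j,y_j)$, $j<k$, so it is known when $h_k$ is chosen. By (2.3) the exact steplength is

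$$
(2.6)\qquad \rho_k^*=\frac{\sigma_k+h_k}{\sigma_k+\pi_kh_k^2}.
$$

In a regular run the steps $d_0,\dots,d_{n-1}$ form a basis. Let $P_m$ be the projection onto the span of $d_0,\dots,d_{m-1}$ along the span of the remaining steps. Using the operator norm induced by $\|\cdot\|$, we put

$$\Lambda=\max_{1\le m\le n}\|P_m\|.$$

This is the basis constant of the steps. It equals one for exact line searches.

**Lemma 2.2.** Let the run be regular and let $1\le m\le k<n$. Put $\Lambda_{mk}=\|P_mp_k\|/\|p_k\|$. Then

$$
(2.7)\qquad P_mp_k=-\frac{P_ms_k}{h_k},\qquad P_ms_{k+1}=\prod_{j=m}^{k}\Big(1-\frac1{\pi_jh_j}\Big)\,s_m,
$$

$$
(2.8)\qquad \|P_m\|^2=1+\sum_{j=m}^{n-1}\Lambda_{mj}^2\le\prod_{j=m}^{n-1}(1+t_j).
$$

If $\rho_j=1$ for $m\le j<k$, then $\Lambda_{mk}^2=t_mt_{m+1}\cdots t_k$.

**Proof.** Applying $P_m$ to (2.3) and (2.4) and using $P_ms_m=s_m$, we obtain (2.7). Hence $P_m$ is the identity on $\mathcal K_m$ and maps all $p_j$, $j\ge m$, into one line. The squared norm of its restriction to $\mathcal K_k$ is therefore

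$$T_k=1+\sum_{m\le j<k}\Lambda_{mj}^2,\qquad m\le k\le n.$$

By (2.7) we have $\Lambda_{mk}^2\le T_kt_k$, so that $T_{k+1}\le(1+t_k)T_k$. This proves (2.8).

Finally, $\Lambda_{mm}^2=t_m$. If $j>m$ and $\rho_{j-1}=1$, then $s_j$ is a multiple of $p_{j-1}$ by (2.4), and (2.7) gives $\Lambda_{mj}^2=\Lambda_{m,j-1}^2t_j$. $\square$

## 3. THE SENSITIVITY OF FINITE TERMINATION

Consider a regular run. We repeat it with the same values $\gamma$, $\rho_j$, $\varphi_j$, but we add an error $\delta a_j$ to the gradient at the $j$-th iterate. The error of the $j$-th gradient difference is then $\delta b_j$, where $b_j=a_{j+1}-a_j$. We require $\|b_j\|_*\le\|y_j\|_*$, with $y_j$ taken from the unperturbed run, so that $\delta$ is a relative error.

All quantities are rational functions of $\delta$ without a pole at zero. Let $\dot H$ be the derivative of $H_n$ at $\delta=0$. The *sensitivity* $\Sigma$ of the run is the maximum of the spectral norm of $G^{1/2}\dot HG^{1/2}$ over all such errors.

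For $\delta=0$ we have $H_n=G^{-1}$ for all nearby values of the parameters. Hence $\dot H$ remains the same if the parameters react continuously to the errors.

**Theorem 3.1.** In every regular run

$$\Lambda^2\le\Sigma\le2n\Lambda^2.$$

**Proof.** Let $i\le j$. The equality $H_{j+1}y_j=d_j$ holds also in the perturbed run. For $k>j$, the products of $v_k$ and $u_{k+1}$ with $y_i$ and $y_j$ vanish at $\delta=0$ by Lemma 2.1 and (2.5). So the later updates change $y_i^THy_j$ only by $O(\delta^2)$. Since $y_j=Gd_j+\delta b_j$, we have

$$
y_i^T(H_n-G^{-1})y_j=y_i^T(d_j-G^{-1}y_j)+O(\delta^2)=-\delta\,d_i^Tb_j+O(\delta^2).
$$

Thus, for the unperturbed vectors, $y_i^T\dot Hy_j=-d_i^Tb_j$ whenever $i\le j$. The matrix $\dot H$ is symmetric, so for $x=\sum\xi_jd_j$ we obtain, with $P_0=0$,

$$
(3.1)\qquad x^TG\dot HGx=-\sum_{j=0}^{n-1}\xi_jb_j^T(P_{j+1}x+P_jx).
$$

Now $\xi_jd_j=P_{j+1}x-P_jx$ and $\|b_j\|_*\le\|d_j\|$. The absolute value of the $j$-th term is therefore at most

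$$\|P_{j+1}x-P_jx\|\,\|P_{j+1}x+P_jx\|\le\|P_{j+1}x\|^2+\|P_jx\|^2,$$

which proves the upper bound. For the lower bound take $b_j=y_j$ for $j<m$ and $b_j=0$ for $j\ge m$. The right side of (3.1) then telescopes to $-\|P_mx\|^2$. $\square$

The errors also move the point $x_n-H_ng_n$, which should be the minimizer. If $a_n=0$, its derivative is $\dot HGs_n$. For the last choice of the vectors $b_j$ and $s_n\ne0$, this derivative has norm at least $\|P_ms_n\|^2/\|s_n\|$.

## 4. METHODS WITHOUT LINE SEARCHES

We shall construct unfavourable functions during the run, as is usual in complexity theory [7]. Let $e_0,\dots,e_{n-1}$ be the unit vectors and let $e_n=0$. For $0<\omega\le1$ and positive numbers $\pi_k$ put

$$
(4.1)\qquad F(x)=e_0^Tx+\frac12\sum_{k=0}^{n-1}\pi_k(f_k^Tx)^2,\qquad f_k=e_k-\omega e_{k+1}.
$$

The vectors $p_k=-\sum_{j\le k}\omega^{2k-j}e_j$ satisfy $f_k^Tp_k=-\omega^k$ and $f_j^Tp_k=0$ for $j\ne k$. Hence (2.1) holds with $\hat g_k=\omega^ke_k$ and with the given numbers $\pi_k$. The eigenvalues of $G$ lie between $(1-\omega)^2\min\pi_k$ and $(1+\omega)^2\max\pi_k$.

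The values and gradients of $F$ on $\mathcal K_k$ do not depend on $\pi_k,\dots,\pi_{n-1}$. We may therefore choose $\pi_k$ after the method has fixed $h_k$ and its first trial in iteration $k$. By Lemma 2.1 only one value of $\pi_k$ gives $\beta_k=0$. We always avoid this value, so that the run is regular.

A *descent method without line searches* is a method which, in every regular run on $\mathcal Q$, has $\rho_k=1$ and $F(x_{k+1})\le F(x_k)$ for $1\le k<n$. Its first steplength is unrestricted.

**Theorem 4.1.** For every descent method without line searches, the supremum of $\Lambda^2$ over the regular runs on $\mathcal Q$ is at least

$$R=1+\kappa+\dots+\kappa^{n-2}.$$

There is such a method for which the supremum equals $R$. Consequently the least worst-case sensitivity of these methods lies between $R$ and $2nR$.

**Proof.** By (2.6) the unit step does not increase $F$ if and only if

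$$(4.2)\qquad \pi_kh_k^2\le\sigma_k+2h_k.$$

Choose $\mu<\mu_1<\mu_2<L_1<L_2<L$ and put $\Delta=(1/\mu_1-1/\mu_2)/3$. For small $\omega$, the function (4.1) belongs to $\mathcal Q$ whenever all $\pi_k$ lie in $[\mu_1,L_2]$. In each iteration choose $\pi_k\in[\mu_1,\mu_2]$ with $|1/\pi_k-h_k|\ge\Delta$.

Let $2\le k<n$. Then $s_k=(1/\pi_{k-1}-h_{k-1})p_{k-1}$, so that $\sigma_k\ge\mu\Delta^2/\omega^2$. A value $\pi_k\in[L_1,L_2]$ was possible too, and the method would have made the same step. Hence (4.2) gives $L_1h_k^2\le\sigma_k+2h_k$, which implies

$$h_k\le\sqrt{\sigma_k/L_1}+2/L_1.$$

Therefore $t_k\ge(1-o(1))L_1/\mu_2$ as $\omega\to0$. Lemma 2.2 gives

$$\|P_2\|^2=1+t_2+t_2t_3+\dots+t_2\cdots t_{n-1}.$$

The lower bound follows because $L_1/\mu_2$ can be arbitrarily close to $\kappa$.

Conversely, make the first line search exact and choose $h_k=\max(1/L,\sqrt{\sigma_k/L})$ for $k\ge1$. Then $Lh_k^2\le\sigma_k+h_k$, so (4.2) holds. Moreover $t_1=0$ and $t_k\le\kappa$. Lemma 2.2 gives $\|P_1\|=1$ and $\|P_m\|^2\le R$ for $m\ge2$. The last assertion follows from Theorem 3.1. $\square$

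## 5. METHODS WITH INEXACT LINE SEARCHES

The algorithm of [6] accepts a step which satisfies the Goldstein condition

$$(1-\varepsilon)d^Tg\le F(x^+)-F(x)\le\varepsilon\,d^Tg$$

with $\varepsilon=0.01$. We fix any $0<\varepsilon\le1/4$. On a quadratic function the condition means

$$(5.1)\qquad 2\varepsilon\le\rho_k/\rho_k^*\le2-2\varepsilon.$$

In this section every accepted step must satisfy (5.1). The trial steplengths are arbitrary. In particular, a method may use short steps or risk a rejection.

**Theorem 5.1.** There are positive constants $c$ and $C$, depending only on $\varepsilon$, with the following property. Let $0<\theta\le1$ and $\kappa\ge C\theta^{-4}$. Then $c\theta^2\kappa\ge9$, and every method satisfying (5.1) has a regular run on $\mathcal Q$ with

$$\Sigma\ge\Lambda^2\ge(c\theta^2\kappa)^{N-\lfloor\theta n\rfloor},$$

where $N$ is the number of those iterations $0,\dots,n-1$ of this run which use only one trial.

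**Proof.** Put

$$\eta=\frac{\varepsilon\theta}{8},\qquad \omega=1-\eta,\qquad M=\frac{\varepsilon\eta^2\kappa}{16},\qquad X=\frac{\varepsilon M}{288}.$$

Then $X=c\theta^2\kappa$, which defines $c$. We take $C$ so large that $M\ge\eta^{-2}$ and $X\ge9$.

Multiplication of $F$ by a constant can be absorbed in $\gamma$ and $\varphi_k$, and it changes neither the steps nor $\Lambda$. So we may suppose that $\mu=\eta^2$. The function (4.1) then belongs to $\mathcal Q$ whenever $1\le\pi_k\le4M/\varepsilon$. In this proof $\sigma_k=\|s_k\|^2/\omega^{2k}$ also for $k=n$.

(a) *Choice of the function.* We classify the iterations successively as stiff, good or bad. Let $\bar\sigma_k=\sigma_k$ if no earlier iteration was good, and $\bar\sigma_k=\max(\sigma_k,1)$ otherwise.

Iteration $k$ is *stiff* if $Mh_k^2>\bar\sigma_k$. In this case take two candidates $\pi'\in[M,2M]$ and $\pi''\in[3M/\varepsilon,4M/\varepsilon]$. By (2.6) the ratio of the corresponding exact steplengths is

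$$\frac{\sigma_k+\pi''h_k^2}{\sigma_k+\pi'h_k^2}\ge\frac1\varepsilon.$$

The first trial therefore violates (5.1) for one of the candidates, and we choose that one as $\pi_k$. Thus every stiff iteration uses at least two trials.

If iteration $k$ is not stiff, we choose $\pi_k\in[3,4]$ when $h_k\ge1/2$, and $\pi_k\in[1,3/2]$ when $h_k<1/2$. In both cases

$$(5.2)\qquad \Big|1-\frac1{\pi_kh_k}\Big|\ge\max\Big(\frac13,\frac1{6h_k}\Big).$$

Such an iteration is *good* if $\sigma_k\le8/\varepsilon$ and *bad* otherwise. Let $N_g$ and $N_b$ be the numbers of good and bad iterations. Then $N\le N_g+N_b$.

(b) *The number of bad iterations.* Let $\nu=\rho_k/\rho_k^*$. We have $\|s_k\|^2=2(F(x_k)-F(\hat x_k))$ and

$$2(F(x_k)-F(x_{k+1}))=\nu(2-\nu)\,r_k\frac{(\sigma_k+h_k)^2}{\sigma_k+\pi_kh_k^2}.$$

Since $\nu(2-\nu)\ge3\varepsilon$ by (5.1), it follows that

$$\omega^2\sigma_{k+1}\le\sigma_k+\frac1{\pi_k}-\frac{3\varepsilon\sigma_k^2}{\sigma_k+\pi_kh_k^2}.$$

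Three cases occur.

- In a stiff iteration $\omega^2\sigma_{k+1}\le\sigma_k+\eta$.
- In any other iteration with $\sigma_k<2/\varepsilon$ we have $\omega^2\sigma_{k+1}\le4/\varepsilon$.
- In any other iteration with $\sigma_k\ge2/\varepsilon$ we have $\pi_kh_k^2\le4\sigma_k/M\le\sigma_k$, and hence $\omega^2\sigma_{k+1}\le(1-\varepsilon)\sigma_k$.

Put $\tau_k=\max(\sigma_k,4/\varepsilon)$. Then $\tau_{k+1}\le\omega^{-3}\tau_k$ in every iteration, and $\tau_{k+1}\le(1-\varepsilon)\omega^{-3}\tau_k$ in a bad one. Since $\tau_n\ge4/\varepsilon=\tau_0$, we obtain

$$\varepsilon N_b\le3n\ln(1/\omega)\le4n\eta.$$

Therefore $2N_b\le\lfloor\theta n\rfloor$ and $N_g-N_b\ge N-\lfloor\theta n\rfloor$.

(c) *The bound for $\Lambda$.* It remains to prove $\Lambda^2\ge X^{N_g-N_b}$. This is trivial if $N_g=0$. Otherwise let $m$ and $l$ be the first and the last good iteration. Then $\sigma_m\ge Mh_m^2>0$, so that $m\ge1$. Part (b) gives $\|s_{l+1}\|^2\le8\omega^{2l}/\varepsilon$. By (2.7),

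$$\Lambda^2\ge\frac{\varepsilon\sigma_m}{8}\,\omega^{-2(l-m)}\prod_{k=m}^{l}\Big(1-\frac1{\pi_kh_k}\Big)^2.$$

We estimate the factors of the product.

- For $k=m$ the factor is at least $M/(36\sigma_m)$ by (5.2). Together with $\varepsilon\sigma_m/8$ it contributes at least $X$.
- In any other good iteration $h_k^2\le8/(\varepsilon M)$, so the factor is at least $X$.
- In a bad iteration the factor is at least $1/9\ge1/X$.
- In a stiff iteration $k>m$ we have $\pi_kh_k>\sqrt M\ge1/\eta$, so the factor is at least $\omega^2$. There are at most $l-m$ such iterations.

Multiplying these estimates proves the Theorem. $\square$

We now describe a method which saves a prescribed number $N$ of evaluations, $0\le N<n$.

**Algorithm 5.1.**

*Step 1:* In the iterations $k<n-N$ use any $h_k>0$ and compute $\rho_k^*$ from one trial. Take $\rho_k=\rho_k^*$, except in the last of these iterations, where $\rho_k=\rho_k^*/2$.

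*Step 2:* For $n-N\le k<n$ choose $\varphi_{k-1}$ so that $h_k=\sqrt{\sigma_k/L}$. Take $\rho_k=\xi(1+h_k/\sigma_k)$, where $\xi\in\{1/2,3/4\}$ is such that $\rho_k\ne1$.

**Theorem 5.2.** Let $0\le N<n$. Consider the methods which satisfy (5.1) and use at most $2n-N$ trials in the $n$ iterations of every regular run on $\mathcal Q$. Let $\Sigma_N$ be the infimum of their worst-case sensitivities. Then

$$\Big(\frac{c\kappa}{4n^2}\Big)^N\le\Sigma_N\le2n(1+\kappa)^N.$$

The lower bound holds for $\kappa\ge16Cn^4$ and the upper bound for every $\kappa>1$.

**Proof.** Such a method uses only one trial in at least $N$ iterations. The lower bound is therefore Theorem 5.1 with $\theta=1/(2n)$.

In Step 1 of Algorithm 5.1 we have $s_k=0$ and $t_k=0$, and at its end $s_{n-N}\ne0$. In Step 2 the vectors $s_k$ remain nonzero by (2.4), because $\rho_k\ne1$. Formula (2.6) gives

$$\rho_k/\rho_k^*=\xi(1+\pi_k/L)\in[1/2,3/2],$$

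so the first trial satisfies (5.1). Finally $t_k=L/\pi_k\le\kappa$, and the upper bound follows from (2.8) and Theorem 3.1. $\square$

For the function used in this lower bound, the conjugate gradient method keeps more than 98% of the Euclidean norm of the gradient until its last step. The sensitivity is thus not caused by gradients which have already become negligible.

Theorem 5.1 applies also to a fixed $\kappa\ge C$ and growing $n$. Take $\theta=(C/\kappa)^{1/4}$. If the worst-case sensitivity of a method is subexponential in $n$, then on some quadratic function the method needs a second trial in all but $(C/\kappa)^{1/4}n+o(n)$ iterations.

## 6. THE LOSS OF POSITIVE DEFINITENESS

The number $\Sigma$ is a derivative. We now show that a large value of $\Lambda$ has a finite consequence as well. Here the method may react to the errors in any way.

**Theorem 6.1.** Let a method have a regular run with $\Lambda^2>n$ on a function with the Hessian $G$. Then there are an index $k<n$, a quadratic function $F'$ whose Hessian satisfies $G/(4n)\preceq G'\preceq2G$, and errors in its values and gradients with the following properties.

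(a) The method, applied to $F'$ with these errors, obtains gradient differences satisfying

$$\|y_j-G'd_j\|_*\le\frac{\sqrt n}{\Lambda}\,\|y_j\|_*,\qquad 0\le j\le k.$$

The norms are those given by $G$. The errors of the function values are of the second order in $\sqrt n/\Lambda$.

(b) No value of $\varphi_k$ gives a positive definite matrix $H_{k+1}$.

**Proof.** Choose $m$ with $\|P_m\|=\Lambda$. Then $m<n$ and $s_m\ne0$. Choose $k\ge m$ for which $\Lambda_{mk}$ is largest, and put $T=1+\sum_{j=m}^k\Lambda_{mj}^2$. By (2.8), $\Lambda^2$ is a sum of at most $n$ terms. Since $\Lambda^2>n$, we obtain

$$\Lambda^2/n\le\Lambda_{mk}^2\le T\le\Lambda^2.$$

Define $w$ by $w^Tp_j=0$ for $j>k$ and

$$w^Tx=\frac{s_m^TGP_mx}{\|s_m\|\sqrt T}\qquad\text{for }x\in\mathcal K_{k+1}.$$

Put $z=Gp_k/\|p_k\|$. Lemma 2.2 gives $\|w\|_*=\|z\|_*=1$ and $(w^TG^{-1}z)^2=\Lambda_{mk}^2/T\ge1/n$. Let

$$F^-(x)=F(x)-\frac12\Big(1+\frac1{4n}\Big)(z^Tx)^2,\qquad F'(x)=F^-(x)+\frac12\big(w^T(x-x_m)\big)^2,$$

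and let $G^-$ be the Hessian of $F^-$. The eigenvalues of $G^{-1}(ww^T-zz^T)$ have absolute values at most $\sqrt{1-1/n}\le1-1/(2n)$. This proves the bounds for $G'$.

We supply the values and gradients of $F^-$ in place of those of $F'$. They agree with those of $F$ on $\mathcal K_k$. The method therefore repeats its original run up to $x_k$, $u_k$ and $H_k$, and then makes some step in the original direction.

For $m\le j\le k$ we have $w^Td_j=0$, so there are no errors in these iterations. For $x\in\mathcal K_m$ we have

$$|w^Tx|\le\|x\|/\sqrt T\le\sqrt n\,\|x\|/\Lambda.$$

This proves the inequality in (a). It also bounds the error of the function value at a point $x$ of an earlier search line by $n\|x-x_m\|^2/(2\Lambda^2)$.

Finally, $y_j=G^-d_j$ for all $j\le k$. For $j<k$ we have $u_k^Ty_j=0$ and $v_k^Ty_j=d_k^Ty_j-y_k^Td_j=0$. Hence every matrix $H_{k+1}$ given by (1.1) satisfies $H_{k+1}y_j=d_j$ for $j\le k$, and so $H_{k+1}G^-p_k=p_k$. Therefore

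$$(G^-p_k)^TH_{k+1}(G^-p_k)=p_k^TG^-p_k=-\frac{\|p_k\|^2}{4n}<0.\qquad\square$$

In this situation the algorithm of [6] has to leave its basic iteration and reset the vector $u$. This happens although $y_j^Td_j>0$ for all $j\le k$.

## 7. AN EXAMPLE

The constants in Theorem 5.1 are poor, but the effect appears already on small problems. Take (4.1) with $\omega=1$ and all $\pi_k=1/10$, and let $H_0=I$.

For $\varphi=0$, formula (2.5) and the equality $h_{k+1}r_{k+1}=\hat g_{k+1}^TH_{k+1}\hat g_{k+1}$ give

$$h_0=1,\qquad h_{k+1}=1+\frac1{9-h_k}.$$

Hence $1\le h_k\le1.13$ and the run is regular. For $k<n-1$ the quantities $B$ and $D$ of [6] satisfy

$$\frac DB=\frac{10}{(10-h_k)(9-h_k)}<1.$$

Thus $\varphi=0$ is the optimally conditioned choice of [6, Theorem 2.2]. In the last update $u^+=0$, and we keep $\varphi=0$.

By (2.6) we have $0.1\le1/\rho_k^*\le1$, so every unit step satisfies (5.1) with $\varepsilon=0.01$. With unit steps $s_1=9p_0$, and all $\|p_k\|$ are equal. Formula (2.7) gives

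$$\Lambda\ge\frac9{h_{n-1}}\prod_{k=1}^{n-2}\Big(\frac{10}{h_k}-1\Big)\ge7.84^{\,n-1}.$$

For $n=10$ the condition number of $G$ is about 175, while $\Sigma>10^{16}$. The relative errors in Theorem 6.1 are smaller than $3\cdot10^{-8}$. With exact line searches on the same function, $\Sigma\le20$.

## 8. CONCLUSION

The choice of $\varphi$ cannot make the finite termination of the class (1.1) both cheap and stable on all quadratic functions. For fixed $n$ and large $\kappa$, each evaluation which is guaranteed to be saved multiplies the worst-case sensitivity by a factor of the order $\kappa$. Algorithm 5.1 attains this order.

The bounds concern deterministic methods and the first $n$ iterations. They do not say how quickly a restarted method recovers. The matching upper bounds are first-order results. For finite errors we have proved that the level $\sqrt n/\Lambda$ can destroy positive definiteness, but we have not determined the smallest such level.
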